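# Nontrivial Similar Tests for Optimal-Transport Difference-in-Differences Exist Only in Dimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

In optimal-transport Difference-in-Differences, the hypothesis of no treatment effect says that a single transport map carries the pre-period distribution to the post-period distribution in both groups. We ask which randomized tests of this hypothesis are *similar*, that is, reject with probability exactly $\alpha$ under every null law at a fixed sample size. We work with paired samples that have arbitrary joint densities and outcomes in a cube. For scalar outcomes we find all similar tests: after symmetrization, each equals $\alpha$ plus a sum of before–after rank contrasts, weighted by functions of the remaining units. It follows that no test is strictly unbiased, and that no bounded statistic is unbiased for any discrepancy that characterizes the null. Nevertheless, we construct a similar test that is asymptotically equivalent to the plug-in kernel test, given a smooth kernel, a continuous positive post-period control density, comparable group sizes and a nondegenerate limit. For outcomes of dimension two or more, every similar test and every unbiased test has power exactly $\alpha$ against every alternative, at all sample sizes.

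## 1 Introduction

Difference-in-Differences (DiD) uses a control group to learn how a treated group would have evolved without treatment. Write $\mu_0,\mu_1$ for the pre- and post-period outcome laws of the controls, and $\mu_0^*,\mu_1^*$ for those of the treated. The Changes-in-Changes model of Athey and Imbens (2006) describes the untreated evolution by the drift $d=F_{\mu_1}^{-1}\circ F_{\mu_0}$. Torous, Gunsilius and Rigollet (2024) extend it to vector outcomes by taking $d$ to be the Brenier map from $\mu_0$ to $\mu_1$. In either case the counterfactual law is $\tilde\mu_1=d_\#\mu_0^*$, and the absence of a treatment effect reads

$$H_0:\quad d_\#\mu_0=\mu_1\ \text{ and }\ d_\#\mu_0^*=\mu_1^*\quad\text{for one gradient } d \text{ of a convex function.}\tag{1}$$

For scalar outcomes, Bhattacharjee, Li and Xue (2026) test (1) through the maximum mean discrepancy (MMD) between $\mu_1^*$ and an estimate of $\tilde\mu_1$. The ordinary two-sample MMD has an unbiased estimator and an exact permutation calibration (Gretton et al., 2012). Estimating the drift appears to remove both. Bhattacharjee, Li and Xue note that their U-statistic is biased, and they take critical values from a limit law. Permutations are unavailable, since neither the groups nor the periods are exchangeable under (1). This raises a question:

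> *Can some other statistic restore unbiasedness and exact calibration, and what would it cost in power?*

Several strands of work bear on this question. Lehmann and Stein (1949) showed that similar tests of permutation-invariant hypotheses are permutation tests. Hoeffding (1977) described the unbiased estimators of zero in families defined by finitely many linear moment constraints. They have a leave-one-out form, which also underlies recent finite-sample tests for a mean (Zhu and Duchi, 2026; *Leave-One-Out Testing by Betting*, arXiv:2612.40567). For a bounded scalar mean, finite-sample validity is compatible with asymptotic efficiency (Romano and Wolf, 2000; Martinez-Taboada and Ramdas, 2026). McCormack (2025) gives algebraic criteria for the existence of unbiased tests in multinomial models.

These results do not cover (1), which is nonconvex and infinite-dimensional. For scalar outcomes, (1) says that two ROC curves coincide. The permutation test of Venkatraman and Begg (1996) for that problem rests on within-unit exchangeability, which (1) does not imply. Recent inference for Changes-in-Changes, such as Chhor et al. (2026), is asymptotic.

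This paper makes four contributions.

First, for scalar outcomes with densities, we describe every bounded statistic that has mean zero under the null, and hence every similar test (Theorem 3.1). No invariance is assumed. Rank comparisons are forced by the zero-mean requirement alone.

Second, we identify exactly which alternatives a similar test can detect (Corollary 3.2). At each sample size, some smooth alternatives with nearly disjoint $\mu_1^*$ and $\tilde\mu_1$ escape all similar tests. The bias of the U-statistic therefore cannot be removed (Corollary 3.3).

Third, we construct a randomized test that is exact under every scalar null with continuous marginals, whatever the within-unit dependence. Under regularity conditions it has the same local power as the test of Bhattacharjee, Li and Xue (Theorem 3.5).

Fourth, we show that in dimension $p\ge2$ every similar test is trivial (Theorem 3.6). This contrasts with the two-sample problem, where optimal-transport ranks give distribution-free tests in every dimension (Deb and Sen, 2023).

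Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. The proofs are in the supplement that follows.

## 2 Problem Formulation

Outcomes lie in $\Omega=(0,1)^p$. We observe $N=m+n$ independent units $Z_i=(X_i,Y_i)$, where $X_i$ is the pre-period outcome, $Y_i$ is the post-period outcome, and $m,n\ge1$. The first $m$ units are controls and carry the label $a_i=\mathsf c$. The others are treated and carry the label $a_i=\mathsf t$. Unit $i$ has law $P^{a_i}$. Thus $P^{\mathsf c}$ has marginals $\mu_0,\mu_1$, and $P^{\mathsf t}$ has marginals $\mu_0^*,\mu_1^*$.

Let $\mathcal P$ be the set of all pairs $P=(P^{\mathsf c},P^{\mathsf t})$ with Lebesgue densities, and let $\mathcal P_0$ consist of those satisfying (1). For $p=1$, the condition on $d$ means that it is nondecreasing. When $\mu_0^*\ll\mu_0$, uniqueness of the Brenier map makes (1) equivalent to $\mu_1^*=\tilde\mu_1$.

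We call a null law *regular* if both joint densities are smooth and strictly positive on $\bar\Omega^2$ and $d$ is a smooth diffeomorphism of $\bar\Omega$.

**Definition 2.1.** Fix $\alpha\in(0,1)$. A test is a measurable function $\varphi$ of the data with values in $[0,1]$, read as a rejection probability.

- It is *similar* if $\mathbb E_P\varphi=\alpha$ for every regular null $P$.
- It is *unbiased* if $\mathbb E_P\varphi\le\alpha$ on $\mathcal P_0$ and $\mathbb E_P\varphi\ge\alpha$ on $\mathcal P\setminus\mathcal P_0$.
- It is *strictly unbiased* if, in addition, the last inequality is always strict.

Requiring similarity only at regular nulls makes our negative results stronger.

Every unbiased test is similar. Indeed, at a regular null, replacing $P^{\mathsf t}$ by $(1-t)P^{\mathsf t}+t\,\mu_0^*\otimes\nu$ with a density $\nu\ne\mu_1^*$ gives an alternative, and we may let $t\downarrow0$.

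A statistic is *symmetric* if it is invariant under permutations of units within each group. Averaging over these permutations changes no expectation, so it suffices to study symmetric statistics.

## 3 Similar Tests of No Treatment Effect

Sections 3.1–3.3 concern $p=1$.

### 3.1 Statistics centered under the null hypothesis

For a nonempty ordered list $\sigma=(i_1,\dots,i_k)$ of distinct units, define the *rank contrast*

$$\Delta_\sigma=\mathbf 1\{Y_{i_1}<\dots<Y_{i_k}\}-\mathbf 1\{X_{i_1}<\dots<X_{i_k}\}.$$

Let $Z_{-\sigma}$ denote the data of the units outside $\sigma$. A common monotone drift preserves order, so $\Delta_\sigma$ has mean zero under the null. The same holds after multiplying it by a function of $Z_{-\sigma}$. The first theorem says that this construction is exhaustive.

**Theorem 3.1 (Classification).** *Let $p=1$, and let $K$ be a bounded symmetric statistic. The following are equivalent.*

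*(a) $\mathbb E_PK=0$ for every regular null $P$.*

*(b) There are bounded measurable functions $h_\sigma$ such that*
$$K=\sum_\sigma\Delta_\sigma\,h_\sigma(Z_{-\sigma})\quad\text{almost everywhere.}\tag{2}$$

*(c) $\mathbb E_PK=0$ for every $P\in\mathcal P_0$.*

The symmetric similar tests are therefore the $[0,1]$-valued statistics $\alpha+K$ with $K$ symmetric and of the form (2). For $m=n=1$, only a sign test on whether one unit overtakes the other remains. In larger samples a similar test may use the numerical outcomes, but only to weight rank contrasts among other units.

The proof first extends the identity in (a) to signed measures. It then turns an arbitrary alternative into a signed null by adding mass near the two ends of the outcome interval. This mass can be placed so that $K$ responds only to its internal ordering.

### 3.2 Undetectable alternatives and the bias of the U-statistic

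Let $W_0\in\{\mathsf c,\mathsf t\}^N$ list the group labels in increasing order of the $X_i$. Define $W_1$ in the same way from the $Y_i$.

**Corollary 3.2.** *Let $p=1$ and $P\in\mathcal P$. If $W_0$ and $W_1$ have the same law under $P$, then every bounded statistic centered under all regular nulls is centered under $P$, and every similar test has power $\alpha$ at $P$. Otherwise, some similar test has power greater than $\alpha$ at $P$.*

**Corollary 3.3.** *Let $p=1$. For all $m,n$ and $\varepsilon\in(0,1)$, there is $P\in\mathcal P$ with smooth positive densities and $\mu_0=\mu_1$ such that $\mathrm{TV}(\mu_1^*,\tilde\mu_1)>1-\varepsilon$, while $W_0$ and $W_1$ have the same law. Consequently:*

*(i) no test is strictly unbiased;*

*(ii) no bounded statistic has an expectation that vanishes on $\mathcal P_0$ and nowhere else in $\mathcal P$;*

*(iii) for a bounded characteristic kernel, $\mathrm{MMD}^2(\mu_1^*,\tilde\mu_1)$ has no bounded unbiased estimator, even among laws with smooth positive densities.*

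With a known drift, two treated units suffice to estimate the squared MMD without bias. With an unknown drift, no sample size suffices, and changing the discrepancy does not help. The alternative in Corollary 3.3 depends on $N$, so consistency against fixed alternatives remains possible.

### 3.3 Exact calibration of the kernel test

In this subsection we allow any laws $P^{\mathsf c},P^{\mathsf t}$ with continuous marginals. Joint densities are not needed. Let $\kappa$ be a kernel with separable reproducing kernel Hilbert space $\mathcal H$, and write $\kappa_y=\kappa(\cdot,y)$.

**Assumption 1.** The map $y\mapsto\kappa_y$ is continuously differentiable from $[0,1]$ to $\mathcal H$.

**Assumption 2.** The law $\mu_1$ has a continuous, strictly positive density on $[0,1]$, and $n/N\to\gamma\in(0,1)$ as $N\to\infty$.

Let $\hat d=\hat F_{\mu_1}^{-1}\circ\hat F_{\mu_0}$, where an empirical quantile at $0$ means the sample minimum. The statistic of Bhattacharjee, Li and Xue is

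$$S_{n,m}=2\|T\|^2,\qquad T=\sqrt{\frac{nm}N}\;\frac1n\sum_{i>m}\big(\kappa_{\hat d(X_i)}-\kappa_{Y_i}\big).$$

Under the null, $T$ converges to a centered Gaussian element with the covariance $\mathcal C_\gamma$ given in (9) below. Let $c_{1-\alpha}$ be the $(1-\alpha)$-quantile of the resulting limit law of $S_{n,m}$.

Theorem 3.1 dictates how an exact version must be built. We approximate $T$ by a sum of independent rank contrasts, and then write the rejection rule in leave-one-out form. The second step uses the standard solution of Stein's equation (Barbour, 1990; Götze, 1991).

Put $\alpha'=\min(\alpha,1-\alpha)$, fix $0<\delta\le\alpha'$, and let $r(x)=(1+\|x\|^2)^{1/2}$. Let $\chi$ equal $0$ below $1-\alpha-\delta$, equal $1$ above $1-\alpha+\delta$, and be linear in between. For a finite-rank covariance operator $\Sigma$, take independent $\zeta_\Sigma\sim N(0,\Sigma)$ and $\epsilon\sim N(0,1)$. Let $H_\Sigma$ be the distribution function of $r(\zeta_\Sigma)+\delta\epsilon$, and define

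$$g_\Sigma(x)=\mathbb E\,\chi\big(H_\Sigma(r(x)+\delta\epsilon)\big),\qquad A_\Sigma(x)=\int_0^1\mathbb E\,\nabla g_\Sigma\big(tx+\sqrt{1-t^2}\,\zeta_\Sigma\big)\,\mathrm dt.$$

The function $g_\Sigma$ is a smoothed version of the Gaussian test that rejects for large $\|x\|$.

**Lemma 3.4 (Leave-one-out form).** *Let $v_1,\dots,v_B\in\mathcal H$ have norms at most $\beta$. Put $s=\sum_bv_b$, $\Sigma=\sum_bv_b\otimes v_b$, $\Sigma_b=\Sigma-v_b\otimes v_b$, and*
$$D=\sum_{b=1}^B\big\langle v_b,\,A_{\Sigma_b}(s-v_b)\big\rangle.$$
*Then $|\alpha+D-g_\Sigma(s)|\le\eta:=14\,\delta^{-4}B\beta^3$.*

This bound is deterministic, so a fixed rescaling of $D$ produces a test.

**Algorithm 1** (for $m\ge2$).

1. Set aside $m_0=\lfloor\sqrt m\rfloor$ controls as a pilot sample. Let $\hat Q$ be the empirical quantile function of their post-period outcomes.
2. From the remaining units, form $B=\lceil\frac12\min(m,n)^{7/8}\rceil$ disjoint batches by index. Each has $k=\lfloor(m-m_0)/B\rfloor$ controls and $l=\lfloor n/B\rfloor$ treated units.
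3. For a treated unit $i$, let $R_{0i}$ be the fraction of controls $j$ in its batch with $X_j\le X_i$. Let $R_{1i}$ be the fraction with $Y_j\le Y_i$. Set
$$v_b=\frac{\sqrt{nm/N}}{Bl}\sum_{i\text{ treated, in batch }b}\big(\kappa_{\hat Q(R_{0i})}-\kappa_{\hat Q(R_{1i})}\big).$$
4. Take $\beta=2\sup_y\|\kappa_y\|\sqrt{nm/N}/B$ and $\delta=\alpha'N^{-1/20}$. With $D$ and $\eta$ from Lemma 3.4, reject with probability
$$\varphi_{n,m}=\alpha+\frac{D}{1+\eta/\alpha'}.$$

**Theorem 3.5 (Exact calibration).** *Let $p=1$, let the four marginals be continuous, and let Assumption 1 hold.*

*(i) For all $m\ge2$ and $n\ge1$, we have $0\le\varphi_{n,m}\le1$, and $\mathbb E_P\varphi_{n,m}=\alpha$ whenever (1) holds.*

*(ii) Let $P$ be a null law for which Assumption 2 holds and $\mathcal C_\gamma\ne0$. Then*
$$\varphi_{n,m}-\mathbf 1\{S_{n,m}>c_{1-\alpha}\}\to0$$
*in probability, under $P$ and under every sequence of alternatives contiguous to it.*

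*(iii) If Assumption 2 holds, $\kappa$ is characteristic and $P$ is fixed with $\mu_1^*\ne\tilde\mu_1$, then $\mathbb E_P\varphi_{n,m}\to1$.*

Exactness thus costs no first-order local power, and it requires no density estimate. The tuning parameters were chosen for a short proof, and $\eta$ tends to zero slowly. We make no claim about power in moderate samples.

### 3.4 Multivariate outcomes

**Theorem 3.6 (Impossibility).** *Let $p\ge2$ and $m,n\ge1$. A bounded symmetric statistic with mean zero under every regular null vanishes almost everywhere. Consequently, every similar test and every unbiased test satisfies $\mathbb E_P\varphi=\alpha$ for all $P\in\mathcal P$.*

The proof uses only arbitrarily small smooth perturbations of the identity drift. The dimension enters through one topological fact. Configurations of distinct points form a connected set when $p\ge2$, whereas for $p=1$ they split into components indexed by rankings.

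Two consequences follow directly.

- Suppose a statistic, possibly randomized, has the same law under all regular nulls. Applying the theorem to the probability that it falls in a given set shows that it has this law throughout $\mathcal P$. No notion of multivariate ranks can therefore give an informative distribution-free statistic for (1).
- The conclusion also holds for repeated cross-sections. A test based on four independent samples is a panel test that reads only one outcome from each unit.

## 4 Conclusion

Estimating the drift affects the two finite-sample properties of the MMD differently. Unbiased estimation by a bounded statistic becomes impossible in every dimension. Exact calibration survives for scalar outcomes, where it must be built from rank contrasts and, under the conditions of Theorem 3.5, loses no local power. For vector outcomes it is impossible. Theorem 3.6 does not exclude conservative or asymptotically valid multivariate tests. It does show that any level-$\alpha$ test with power above $\alpha$ at one alternative has power below $\alpha$ at another.

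## Supplement: Proofs

### S.1 Signed null laws

We identify signed measures with their integrable densities. We write $\|\cdot\|_1$ for the total variation norm and $\lambda$ for Lebesgue measure on $\Omega$. For a bounded symmetric $K$ and a pair $P$ of signed measures, put

$$\Phi(P)=\int K\,\mathrm d(P^{a_1}\otimes\dots\otimes P^{a_N}).$$

This functional is continuous in $\|\cdot\|_1$ and homogeneous in each of $P^{\mathsf c}$ and $P^{\mathsf t}$.

We use *polarization* in the following form. If $\Phi$ vanishes on $\mathcal L\times\mathcal L$ for a convex cone $\mathcal L$, then

$$\int K\,\mathrm d(\nu_1\otimes\dots\otimes\nu_N)=0\qquad\text{for all }\nu_1,\dots,\nu_N\in\mathcal L.\tag{3}$$

Indeed, $m!\,n!$ times this integral is the coefficient of $t_1\cdots t_N$ in the polynomial $\Phi(\sum_{i\le m}t_i\nu_i,\sum_{i>m}t_i\nu_i)$. In particular, if $\mathbb E_PK=0$ throughout $\mathcal P$, then $K=0$ almost everywhere.

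**Lemma S.1.** *Let $d$ be a smooth diffeomorphism of $\bar\Omega$ that is the gradient of a convex function. If $\Phi$ vanishes at all regular nulls with drift $d$, then it vanishes at every signed pair whose marginals satisfy (1) with this $d$.*

*Proof.* Let $\mathcal E$ be the space of $g\in L^1(\Omega^2)$ whose marginals $g_0,g_1$ agree. The signed pairs in question are the images under $\mathrm{id}\times d$ of pairs $(g,f)\in\mathcal E^2$. Write $\Psi(g,f)$ for the value of $\Phi$ at such an image.

Suppose that $g,f\in\mathcal E$ are smooth on $\bar\Omega^2$. For large constants $t$, the pair $(g+t,f+t)$ gives a regular null after normalization. The polynomial $t\mapsto\Psi(g+t,f+t)$ therefore vanishes identically, and $\Psi(g,f)=0$.

The map $g(x,y)\mapsto g(x,y)+g_1(x)-g_0(x)$ is a bounded projection onto $\mathcal E$ that preserves smoothness. Smooth elements are thus dense in $\mathcal E$, and continuity completes the proof. ∎

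### S.2 Paths and their orderings

Let $p=1$. A *path* is a pair $\rho=(\rho^{\mathsf c},\rho^{\mathsf t})$ of signed densities on $(0,1)$. For a word $w=w_1\cdots w_k$ in the letters $\mathsf c,\mathsf t$, put

$$I_w(\rho)=\int_{x_1<\dots<x_k}\prod_{j=1}^k\rho^{w_j}(x_j)\,\mathrm dx,\qquad I_\emptyset(\rho)=1.$$

The concatenation $\rho*\rho'$ is the sum of the push-forwards of $\rho$ under $x\mapsto x/2$ and of $\rho'$ under $x\mapsto(1+x)/2$. The reversal of $\rho$ is $\bar\rho(x)=-\rho(1-x)$. Thus $I_w(\bar\rho)$ is $(-1)^k$ times the integral of $\prod_j\rho^{w_j}(x_j)$ over $x_1>\dots>x_k$.

We need the classical identities of Chen (1958):

$$I_w(\rho*\rho')=\sum_{uv=w}I_u(\rho)I_v(\rho'),\qquad I_w(\rho*\bar\rho)=I_w(\bar\rho*\rho)=0\quad(w\ne\emptyset).\tag{4}$$

The first follows by counting the coordinates below $1/2$. For the second, consider

$$\sum_{j=0}^k(-1)^{k-j}\mathbf 1\{x_1<\dots<x_j\}\,\mathbf 1\{x_{j+1}>\dots>x_k\}$$

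for distinct $x_1,\dots,x_k$. All terms vanish unless the sequence is unimodal. If it is unimodal with its maximum at position $q$, only $j=q-1$ and $j=q$ contribute, and they cancel. Replacing $\rho$ by $\bar\rho$ gives the remaining identity.

We also use the following result of Gravin, Sun and Tang (2023, Lemma 2.4 of the arXiv version). *For all $L\ge2$ and $\varepsilon>0$, there are $M$ and random integers $1\le t_1<\dots<t_L\le M$ such that the laws of $(t_i)_{i\in A}$ and $(t_i)_{i\in A'}$ are within $\varepsilon$ in total variation distance whenever $|A|=|A'|$.*

**Lemma S.2.** *Let $J_L\subset(0,1)$, $L\ge N$, be open intervals. There are random maps $\phi_L:(0,1)\to J_L$ and absolutely continuous probability laws $\Lambda_{L,k}$ on $J_L^k$ with the following properties. Each $\phi_L$ has finitely many realizations, all strictly increasing and piecewise affine, with jumps allowed. For every path $\rho$, every $k\le N$ and all labels $b_1,\dots,b_k$,*

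$$\Big\|\,\mathbb E\bigotimes_{j=1}^k\phi_{L\#}\rho^{b_j}-\sum_\pi I_{b_{\pi(1)}\cdots b_{\pi(k)}}(\rho)\,\Lambda_{L,k}^\pi\Big\|_1\to0\qquad(L\to\infty).$$

*Here $\pi$ ranges over permutations of $\{1,\dots,k\}$, and $\Lambda^\pi_{L,k}$ is the law under which $(x_{\pi(1)},\dots,x_{\pi(k)})\sim\Lambda_{L,k}$.*

*Proof.* Take the integers above with $\varepsilon=1/L$. Divide $(0,1)$ into $L$ equal cells and $J_L$ into $M$ equal cells. Let $\phi_L$ map the $i$th cell increasingly and affinely onto the $t_i$th. Let $\Lambda_{L,k}$ be the law of $k$ points that, given $t$, are independent and uniform in the cells $t_1,\dots,t_k$.

Replacing $\rho$ by its cell averages changes $\bigotimes_j\rho^{b_j}$ by $o(1)$ in norm. Discarding the part where two coordinates share a cell also costs $o(1)$, by integrability.

What remains is a linear combination of uniform probability laws on products of distinct cells $(i_1,\dots,i_k)$, with coefficients $\prod_j\rho^{b_j}(\text{cell }i_j)$. If $\pi$ sorts $(i_1,\dots,i_k)$, the expected image of that uniform law is within $2/L$ of $\Lambda^\pi_{L,k}$ in norm. The coefficients have bounded absolute sum, and those belonging to a given $\pi$ add up to $I_{b_{\pi(1)}\cdots b_{\pi(k)}}(\rho)+o(1)$. ∎

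### S.3 Proof of Theorem 3.1

Under (1), the vector $(d(X_i))_{i\le N}$ has the law of $(Y_i)_{i\le N}$. Its entries are therefore almost surely distinct, and they are ordered as the $X_i$ are. Hence $\mathbb E_P\Delta_\sigma=0$. Since $\Delta_\sigma$ is independent of $Z_{-\sigma}$, (b) implies (c). Clearly (c) implies (a). Assume (a).

*Step 1: completing an arbitrary law to a signed null.* Let $P\in\mathcal P$ have compact support in $(0,1)^2$. Define the paths

$$\rho_0=(\mu_0,\mu_0^*),\qquad\rho_1=(\mu_1,\mu_1^*),\qquad e=\bar\rho_0*\rho_1,\qquad f=\rho_0*\bar\rho_0.$$

Each component of $e$ and of $f$ has total mass zero. Take independent maps from Lemma S.2, namely $\phi_L$ into $(1-1/L,1)$ and $\psi_L$ into $(0,1/L)$. Put

$$P_L^a=P^a+(\phi_{L\#}e^a)\otimes\lambda+\lambda\otimes(\psi_{L\#}f^a),\qquad a\in\{\mathsf c,\mathsf t\}.$$

The pre- and post-period marginal paths of $P_L$ are

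$$\nu_0=\rho_0+\phi_{L\#}e,\qquad\nu_1=\psi_{L\#}f+\rho_1.$$

Let $L$ be so large that $P$ is supported in $J^2$, where $J=(1/L,1-1/L)$. Read from left to right, both $\nu_0$ and $\nu_1$ then consist of $\rho_0,\bar\rho_0,\rho_1$. Explicitly, $\nu_1=d_\#\nu_0$ for the map $d$ defined by

$$x\mapsto\psi_L(\tfrac x2),\qquad\phi_L(\tfrac x2)\mapsto\psi_L(\tfrac{1+x}2),\qquad\phi_L(\tfrac{1+x}2)\mapsto x\qquad(x\in J).$$

This map is strictly increasing, and it is affine on each of finitely many intervals that together carry $\nu_0$.

Shrink these intervals slightly and interpolate between them. This gives smooth increasing diffeomorphisms $d_j$ of $[0,1]$ that agree with $d$ on its domain, except on sets of measure tending to zero. Hence $\|d_{j\#}\nu_0^a-\nu_1^a\|_1\to0$. The signed pair with components $P_L^a+\lambda\otimes(d_{j\#}\nu_0^a-\nu_1^a)$ satisfies (1) with drift $d_j$. By Lemma S.1 and continuity, $\Phi(P_L)=0$ for every realization of $(\phi_L,\psi_L)$.

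*Step 2: averaging.* Expand $\Phi(P_L)$ by assigning to each unit one of the three summands of $P_L^{a_i}$, and average over $\phi_L$ and $\psi_L$. By (4), $I_w(f)=0$ for every nonempty word $w$. By Lemma S.2 and independence, every term in which some unit receives the third summand therefore tends to zero.

Applying Lemma S.2 to the units that receive the second summand gives

$$0=\mathbb E_PK+\sum_\tau I_{a(\tau)}(e)\,\mathbb E_PK_{L,\tau}(Z_{-\tau})+o(1).$$

Here $\tau$ ranges over nonempty ordered lists of distinct units, and $a(\tau)$ is the word formed by their labels. The function $K_{L,\tau}$ is obtained from $K$ by integrating the pre-period outcomes of $\tau$, in the listed order, against $\Lambda_{L,|\tau|}$, and their post-period outcomes against $\lambda$.

The functions $K_{L,\tau}$ are bounded by $\|K\|_\infty$ and do not depend on $P$. Along a single subsequence they therefore converge weak-$*$ in $L^\infty$ to functions $K_\tau$. For every compactly supported $P\in\mathcal P$ we obtain

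$$\mathbb E_PK=-\sum_\tau I_{a(\tau)}(\bar\rho_0*\rho_1)\,\mathbb E_PK_\tau(Z_{-\tau}).\tag{5}$$

By continuity, (5) holds throughout $\mathcal P$.

*Step 3: identifying the rank contrasts.* For $w\ne\emptyset$, subtracting $I_w(\bar\rho_0*\rho_0)=0$ and using (4) gives

$$I_w(\bar\rho_0*\rho_1)=\sum_{uv=w,\ v\ne\emptyset}I_u(\bar\rho_0)\,\{I_v(\rho_1)-I_v(\rho_0)\}.$$

Split $\tau$ accordingly into a possibly empty list $\pi$ followed by a nonempty list $\sigma$. Then

$$I_{a(\pi)}(\bar\rho_0)=(-1)^{|\pi|}\,\mathbb P_P(X\text{ decreases along }\pi),\qquad I_{a(\sigma)}(\rho_1)-I_{a(\sigma)}(\rho_0)=\mathbb E_P\Delta_\sigma.$$

The three factors in each resulting term of (5) involve disjoint sets of units. Hence $\mathbb E_PK=\mathbb E_PK'$ on $\mathcal P$, where $K'$ has the form (2) with

$$h_\sigma=-\sum_{\pi\text{ disjoint from }\sigma}(-1)^{|\pi|}\,\mathbf 1\{X\text{ decreases along }\pi\}\,K_{\pi\sigma}.$$

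The symmetrization of $K'$ again has the form (2). By polarization it equals $K$ almost everywhere. ∎

### S.4 Proofs of Corollaries 3.2 and 3.3

*Corollary 3.2.* Units are exchangeable within groups, so the law of $W_t$ determines the law of the full ordering in period $t$. If $W_0$ and $W_1$ have the same law, then $\mathbb E_P\Delta_\sigma=0$ for all $\sigma$. The first claim now follows from (2), applied to the symmetrized statistic.

Otherwise, choose $w$ with $\mathbb P_P(W_1=w)>\mathbb P_P(W_0=w)$. The test $\alpha+\alpha'(\mathbf 1\{W_1=w\}-\mathbf 1\{W_0=w\})$ is similar and has power above $\alpha$ at $P$. ∎

*Corollary 3.3.* We use the Prouhet–Thue–Morse doubling, which is the standard source of words with equal subsequence counts (see Manvel et al., 1991). Choose $b\in C_c^\infty(0,1)$ with $|b|<1$, $\int b=0$ and $\int|b|>1-\varepsilon$. Define paths by

$$\rho^\pm_1=(1,\,1\pm b),\qquad\rho^\pm_{k+1}=\tfrac12\,(\rho_k^\pm*\rho_k^\mp).$$

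Then $\rho_k^\pm=(1,1\pm b_k)$ for smooth functions $b_k$ with $|b_k|<1$, $\int b_k=0$ and $\int|b_k|=\int|b|$.

We claim that $I_w(\rho_k^+)=I_w(\rho_k^-)$ whenever $|w|\le k$. This is clear for $k=1$. For $1\le|w|\le k+1$, expand $I_w(\rho_k^+*\rho_k^-)-I_w(\rho_k^-*\rho_k^+)$ by (4). The terms with $u$ or $v$ empty cancel, and the others cancel by the induction hypothesis.

Take $(\mu_0,\mu_0^*)=\rho_N^+$ and $(\mu_1,\mu_1^*)=\rho_N^-$, with independent periods. A word $w$ with $m$ letters $\mathsf c$ and $n$ letters $\mathsf t$ has probability $m!\,n!\,I_w(\rho_N^\pm)$ in the respective period, so $W_0$ and $W_1$ have the same law. The drift is the identity, so $\mathrm{TV}(\mu_1^*,\tilde\mu_1)=\int|b|$. Statements (i)–(iii) follow from Corollary 3.2. ∎

### S.5 Proof of Lemma 3.4

The variable $H_\Sigma(r(\zeta_\Sigma)+\delta\epsilon)$ is uniform and $\int_0^1\chi=\alpha$, so $\mathbb Eg_\Sigma(\zeta_\Sigma)=\alpha$. Put $x_t=tx+\sqrt{1-t^2}\,\zeta_\Sigma$. Gaussian integration by parts gives

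$$\frac{\mathrm d}{\mathrm dt}\,\mathbb Eg_\Sigma(x_t)=\mathbb E\langle x,\nabla g_\Sigma(x_t)\rangle-t\,\mathbb E\operatorname{tr}\big(\Sigma\nabla^2g_\Sigma(x_t)\big).$$

Integrating over $t\in[0,1]$ yields Stein's equation

$$g_\Sigma(x)-\alpha=\langle x,A_\Sigma(x)\rangle-\operatorname{tr}\big(\Sigma\,\nabla A_\Sigma(x)\big).\tag{6}$$

The first three derivatives of $r$ have norms at most $1$, $1$ and $6$. If $|q|\le1$, the $j$th derivative of $u\mapsto\mathbb Eq(u+\delta\epsilon)$ is bounded by $\sqrt{j!}\,\delta^{-j}$. By the chain rule, the first three derivatives of $x\mapsto\mathbb Eq(r(x)+\delta\epsilon)$ have norms at most

$$\delta^{-1},\qquad3\delta^{-2},\qquad13\delta^{-3}.\tag{7}$$

Now $\zeta_\Sigma$ has the law of $\zeta_{\Sigma_b}+\epsilon'v_b$, where $\epsilon'$ is an independent standard normal variable. A second-order Taylor expansion gives $\sup|H_\Sigma-H_{\Sigma_b}|\le\frac32\delta^{-2}\beta^2$. Since $\chi$ is $(2\delta)^{-1}$-Lipschitz, (7) yields $\sup\|\nabla g_\Sigma-\nabla g_{\Sigma_b}\|\le\frac34\delta^{-4}\beta^2$. Applying the same Taylor argument to $\nabla g_\Sigma$ then gives

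$$\sup\|A_\Sigma-A_{\Sigma_b}\|\le\tfrac34\delta^{-4}\beta^2+\tfrac{13}2\delta^{-3}\beta^2.$$

Moreover, $\|A_\Sigma(s-v_b)-A_\Sigma(s)+\nabla A_\Sigma(s)v_b\|\le\frac{13}2\delta^{-3}\beta^2$. Combining the two bounds,

$$\big\|A_{\Sigma_b}(s-v_b)-A_\Sigma(s)+\nabla A_\Sigma(s)v_b\big\|\le14\,\delta^{-4}\beta^2.$$

Take the inner product with $v_b$, sum over $b$, and apply (6) at $x=s$. ∎

### S.6 Proof of Theorem 3.5

*Part (i).* Lemma 3.4 gives $-\alpha-\eta\le D\le1-\alpha+\eta$, so $\varphi_{n,m}\in[0,1]$. Under (1), $R_{0i}$ and $R_{1i}$ have the same law, by the ordering argument at the start of S.3. Given the pilot sample, the $v_b$ are therefore independent and centered. Since $A_{\Sigma_b}(s-v_b)$ is a function of the vectors other than $v_b$, we get $\mathbb ED=0$.

For the remaining parts, note that $B\asymp N^{7/8}$, $k\asymp l\asymp N^{1/8}$ and $\beta=O(N^{-3/8})$. Hence $\eta=O(N^{-1/20})$, and

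$$\varphi_{n,m}-g_\Sigma(s)\to0\quad\text{uniformly in the data.}\tag{8}$$

Put $Q=F_{\mu_1}^{-1}$ and $q(u)=\kappa_{Q(u)}$. Both are continuously differentiable on $[0,1]$. Put $U_i=F_{\mu_0}(X_i)$ and $V_i=F_{\mu_1}(Y_i)$. These variables are uniform for controls, and the transformations almost surely preserve all comparisons with controls. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|\hat Q-Q\|_\infty^2=O(1/m_0)=o(1/k)$.

*Part (ii).* Under the null, $U_i$ and $V_i$ have a common law $\nu$ for treated units. For treated $i$ and control $j$, define

$$\xi_i=q(U_i)-q(V_i),\qquad\omega_j=\int q'(u)\big(\mathbf 1\{U_j\le u\}-\mathbf 1\{V_j\le u\}\big)\,\nu(\mathrm du).$$

These are bounded and centered. Let $\bar\xi$ and $\bar\omega$ be their full-sample averages. By the central limit theorem in $\mathcal H$,

$$T^\circ:=\sqrt{nm/N}\,(\bar\xi+\bar\omega)\rightsquigarrow N(0,\mathcal C_\gamma),\qquad\mathcal C_\gamma=(1-\gamma)\operatorname{Cov}(\xi)+\gamma\operatorname{Cov}(\omega).\tag{9}$$

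We use the following projection fact twice. Suppose a bounded $\mathcal H$-valued kernel $h(Z_i,Z_j)$ has conditional mean $0$ given the treated unit $Z_i$, and conditional mean $\omega_j$ given the control $Z_j$. Then the variables $h(Z_i,Z_j)-\omega_j$ are orthogonal across pairs $(i,j)$. Their average over $l'$ treated units and $k'$ controls has second moment $O(1/(k'l'))$.

*Step 1: the plug-in statistic.* Let $\hat G_0$ and $\hat G_1$ be the empirical distribution functions of the controls' $U_j$ and $V_j$. Put $w(u)=\hat G_1^{-1}(\hat G_0(u))$, so that $\kappa_{\hat d(X_i)}=q(w(U_i))$. We have $|\hat G_1(w(u))-\hat G_0(u)|\le1/m$ and $\sup_u|w(u)-u|=O_P(m^{-1/2})$. Asymptotic equicontinuity of the uniform empirical process then gives

$$w(u)=u+\hat G_0(u)-\hat G_1(u)+o_P(m^{-1/2})\quad\text{uniformly in }u.$$

Expand $q$ to first order, and apply the projection fact to the kernel $q'(U_i)(\mathbf 1\{U_j\le U_i\}-\mathbf 1\{V_j\le U_i\})$. This yields $T=T^\circ+o_P(1)$.

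*Step 2: the batched statistic.* Let $v_b^\circ=B^{-1}\sqrt{nm/N}\,(\bar\xi_b+\bar\omega_b)$, with averages taken within batch $b$. We compare the batch average of $\kappa_{\hat Q(R_{0i})}-\kappa_{\hat Q(R_{1i})}$ with $\bar\xi_b+\bar\omega_b$.

Replacing $\hat Q$ by $Q$ costs $o(1/k)$ in mean square. Given $U_i$, the count $kR_{0i}$ is binomial with parameters $(k,U_i)$, so $\mathbb E(R_{0i}-U_i)^4=O(k^{-2})$. Uniform continuity of $q'$ gives

$$\mathbb E\big\|q(R_{0i})-q(U_i)-q'(U_i)(R_{0i}-U_i)\big\|^2=o(1/k),$$

and the same holds for $R_{1i}$ and $V_i$. The linear terms form a batch average of the kernel

$$q'(U_i)\big(\mathbf 1\{U_j\le U_i\}-U_i\big)-q'(V_i)\big(\mathbf 1\{V_j\le V_i\}-V_i\big),$$

to which the projection fact applies. Altogether,

$$\sum_b\mathbb E\|v_b-v_b^\circ\|^2=O(N/B)\cdot o(1/k)=o(1).\tag{10}$$

Given the pilot sample, the differences $v_b-v_b^\circ$ are independent and exactly centered. Thus (10) also bounds $\mathbb E\|s-\sum_bv_b^\circ\|^2$. Only $o(N)$ units lie outside the batches, so $\sum_bv_b^\circ=T^\circ+o_P(1)$. It follows that $s=T+o_P(1)$.

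*Step 3: the covariance.* The $v_b^\circ$ are independent and identically distributed. They satisfy $B\,\mathbb E(v_b^\circ\otimes v_b^\circ)\to\mathcal C_\gamma$ in trace norm and $\mathbb E\|v_b^\circ\|^4=O(B^{-2})$. By Chebyshev's inequality, $\sum_bv_b^\circ\otimes v_b^\circ$ converges in probability to $\mathcal C_\gamma$ in Hilbert–Schmidt norm, and its trace converges to $\operatorname{tr}\mathcal C_\gamma$. For positive operators these two facts imply convergence in trace norm. By (10) and the Cauchy–Schwarz inequality, $\Sigma\to\mathcal C_\gamma$ in trace norm, in probability.

Let $H$ be the distribution function of $r(\zeta)$ for $\zeta\sim N(0,\mathcal C_\gamma)$. Since $\mathcal C_\gamma\ne0$, it is continuous, and it is strictly increasing on $[1,\infty)$. Trace-norm convergence of covariances implies weak convergence of centered Gaussian laws. Since also $\delta\to0$, we obtain $\sup|H_\Sigma-H|\to0$ in probability.

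Therefore $H_\Sigma(r(s)+\delta\epsilon)=H(r(T))+o_P(1)$, and $H(r(T))$ is asymptotically uniform. This gives

$$g_\Sigma(s)=\mathbf 1\{H(r(T))>1-\alpha\}+o_P(1)=\mathbf 1\{S_{n,m}>c_{1-\alpha}\}+o_P(1).$$

With (8), this proves the claim under $P$. Convergence in probability to zero is preserved under contiguous sequences.

*Part (iii).* We have $\|\hat Q-Q\|_\infty\to0$ in probability and $\mathbb E|R_{0i}-U_i|+\mathbb E|R_{1i}-V_i|\to0$. Hence, in probability,

$$\frac{s}{\sqrt{nm/N}}\to\int\kappa_y\,(\tilde\mu_1-\mu_1^*)(\mathrm dy)\ne0.$$

So $r(s)$ is of order $N^{1/2}$, while $\operatorname{tr}\Sigma\le B\beta^2=O(N^{1/8})$. Markov's inequality gives $H_\Sigma(r(s)+\delta\epsilon)\to1$ in probability. Thus $g_\Sigma(s)\to1$ in probability, and (8) completes the proof. ∎

### S.7 Proof of Theorem 3.6

Let $K$ be bounded, symmetric and centered under all regular nulls. We may take it to be Borel.

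*Step 1: a functional equation.* Fix a drift $d$ as in Lemma S.1. For any $g_i\in L^1(\Omega^2)$, the function $g_i(x,x')+g_i(x',x)$ has equal marginals. By Lemma S.1, identity (3) applies to the images of these functions under $\mathrm{id}\times d$. Since the $g_i$ are arbitrary, for almost every $(x_i,x_i')_{i\le N}$ we have

$$\sum_{e\in\{0,1\}^N}K(z_1^{e_1},\dots,z_N^{e_N})=0,\tag{11}$$

where $z_i^0=(x_i,d(x_i'))$ and $z_i^1=(x_i',d(x_i))$.

*Step 2: freeing the arguments.* Let $\mathcal U\subset\Omega^{2N}$ be the open set of samples whose $2N$ outcomes are distinct. It has full measure. Fix $\bar z\in\mathcal U$, and let $\bar z'$ be obtained by exchanging the two outcomes of every unit.

Choose $c_1,\dots,c_{2N}\in C_c^\infty(\Omega)$ with disjoint supports, such that $c_j=1$ near the $j$th outcome of $\bar z$. For $\theta\in(\mathbb R^p)^{2N}$, put

$$d_\theta(x)=\nabla\Big(\tfrac12|x|^2+\sum_jc_j(x)\langle\theta_j,x\rangle\Big).$$

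For small $\theta$ the potential is strongly convex on $\mathbb R^p$, and $d_\theta$ is the identity outside a compact subset of $\Omega$. Hence $d_\theta$ is a smooth diffeomorphism of $\bar\Omega$, and Step 1 applies to it.

Near the $j$th outcome, $d_\theta$ is translation by $\theta_j$. The map $(x,x',\theta)\mapsto(z^0,z^1)$ is therefore locally an invertible linear map. By Fubini's theorem, (11) holds for almost every $(z^0,z^1)$ in a neighborhood of $(\bar z,\bar z')$, with $z^0$ and $z^1$ now varying independently. After shrinking the neighborhood, all $2^N$ samples in (11) lie in $\mathcal U$.

*Step 3: induction on derivatives.* For $A\subset\{1,\dots,N\}$, let $\partial_A$ denote any product of first-order partial derivatives that contains exactly one coordinate of $z_i$ for each $i\in A$. We show, by downward induction on $|A|$, that $\partial_AK=0$ on $\mathcal U$ in the sense of distributions.

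Assume this for all sets larger than $A$. The assumption is vacuous when $|A|=N$. Then every first derivative of $\partial_AK$ in a coordinate of a unit outside $A$ vanishes on $\mathcal U$. On each small box in $\mathcal U$, the distribution $\partial_AK$ is therefore a distribution in $z_A$ alone. Its germ at $\bar z_A$ is a locally constant function of $z_{-A}$ on the fiber

$$\{z_{-A}:(\bar z_A,z_{-A})\in\mathcal U\}.$$

This fiber is an open cube with finitely many affine subspaces of codimension $p$ removed. Because $p\ge2$, it is connected. The germ is thus the same at every point of the fiber. Call it $\Gamma$.

Apply $\partial_A$ to (11) in the variables $z_i^0$, $i\in A$. A term with $e_i=1$ for some $i\in A$ does not depend on $z_i^0$, so it disappears. Each of the remaining $2^{N-|A|}$ terms has germ $\Gamma$. Hence $2^{N-|A|}\Gamma=0$, and $\partial_AK$ vanishes near $\bar z$. Since $\bar z\in\mathcal U$ was arbitrary, the induction step is complete.

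The case $A=\emptyset$ gives $K=0$ almost everywhere. For a similar test $\varphi$, apply this to the symmetrization of $\varphi-\alpha$. Unbiased tests are similar, as shown in Section 2. ∎
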